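# Statistical Inference for Gradient Boosting with Adaptively Chosen Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The central limit theorem (CLT) of Fang, Tan and Hooker (2025) for boosting with dropout or parallel training needs tree structures that are independent of the labels and eventually i.i.d. We remove both requirements, adding only a random shuffle to the parallel algorithm. Each structure may be chosen among $e^H$ candidates by any rule, using the same labels that fit the leaves. For trees with about $N$ leaves of comparable size, selection changes the law of the standardized prediction by at most $\sqrt{(H+1)/N}$, up to a logarithmic factor. This holds in Wasserstein distance, averaged over test points, however many rounds are run. The usual intervals therefore remain valid at all but a vanishing fraction of test points when $H=o(N)$. A lower bound shows that the threshold is exact, the rate is optimal up to the logarithm, and exceptional points are unavoidable. We also obtain the minimax Lipschitz risk $n^{-2/(d+2)}$ in place of $n^{-1/(d+1)}$.

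## 1 Introduction

In gradient boosting (Friedman, 2001), each tree inspects the current residuals before deciding where to split. The available confidence intervals for boosting ask the trees to give this up. Zhou and Hooker (2022) proved a CLT for Boulevard, a form of boosting that averages its trees. Fang, Tan and Hooker (2025), henceforth FTH, extended it to dropout (BRAT-D) and parallel training (BRAT-P) and built intervals on it. Fang, Tan, Pipping-Gamón and Hooker (2026) obtained minimax rates for additive models.

All three papers assume *structure–value isolation*, meaning that tree structures are independent of the labels. They also assume *non-adaptivity*, meaning that structures are eventually drawn i.i.d. from one law. Greedy splitting is covered by neither assumption. This raises a question: *how much may a tree learn from the labels before the intervals fail?*

We show that a tree with $N$ leaves may learn $o(N)$ bits, and in general no more. The budget applies to each tree separately, and does not accumulate over rounds.

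**Other literature.** Limit theorems for forests typically use honesty (Wager and Athey, 2018) or label-free partitions, as in the Berry–Esseen bounds of Cattaneo, Klusowski and Underwood (2023). Wager and Walther (2015) and Bettinger, Portier and Saumard (2026) bound the error of label-dependent trees without giving a limit law. Neufeld, Gao and Witten (2022) and Bakshi and Panigrahi (2025) correct for selection in a single tree by conditioning.

For boosting, Dombry and Duchamps (2026) prove a functional CLT with softmax splits, centered at the population boosting flow rather than at the regression function. Sudjianto and Zhang (2026) give an exact Gaussian representation for a boosting variant with fixed splits. Coverage averaged over test points goes back to Wahba (1983) and Nychka (1988).

**Theoretical contributions.** We strengthen the main theorem of FTH (their Theorem 2) as follows.

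1. *Label-free trees:* Theorem 1 gives a Berry–Esseen bound at every point after finitely many rounds. It does not need their non-adaptivity, restricted tree support or median splitting assumptions.
2. *Adaptive trees:* Theorem 2, the main result, also removes structure–value isolation, on average over test points. In particular, the restricted tree support that FTH already assume can replace both isolation and non-adaptivity (Corollary 3).
3. *Sharpness:* Theorem 3 gives a lower bound that matches the cost of selection up to a logarithm.
4. *Rates:* the risk is minimax, and the intervals can have width arbitrarily close in order to $n^{-1/(d+2)}$, against $n^{-1/(2d+2)}$ in FTH. Zhou and Hooker had noted that near-optimal leaf diameters suffice for non-adaptive Boulevard.

## 2 Setup

We observe $y_i=f(x_i)+\varepsilon_i$ for $i=1,\dots,n$, where the $x_i$ lie in a Borel set $\mathcal X\subseteq[0,1]^d$. Test points have law $\mu$ on $\mathcal X$. We condition on the design throughout; Lemma 6 covers random designs. Write $Z$ for a standard normal variable, $\Phi$ for its distribution function, $W_1$ for the Wasserstein distance, and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm.

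**Trees as operators.** Fix a minimal leaf size $m\ge1$.

**Definition 1 (Structure operator).** A *structure* is a finite Borel partition of $\mathcal X$ into leaves, each holding at least $m$ design points. Given a structure, a subsample and $z\in\mathbb R^n$, let $Sz(x)$ be the mean of $z_i$ over the subsampled points in the leaf of $x$. If there are fewer than $m$ of these, use all design points in the leaf. Write $\bar S$ for the operator without subsampling.

Operators act on a function through its values at the design points, and $\|\cdot\|$ is the Euclidean norm of those values. The weights in $Sz(x)$ are nonnegative, sum to one and are at most $1/m$. Hence
$$|Sz(x)|\le m^{-1/2}\|z\|.\tag{1}$$
On the design, $\bar S$ is an orthogonal projection.

The fallback to the whole leaf is only a convention. Suppose leaves are boxes with at least $2m/\xi$ points, where $\xi$ is the subsampling rate. By Chernoff's bound, a given tree then uses the fallback with probability at most $(n+1)^{2d}e^{-m/4}$.

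**Adaptivity.** One assumption replaces isolation and non-adaptivity.

**Assumption 1 (Selection budget).** Each tree takes its structure from its own *menu* of at most $e^H$ structures. The menus, together with the subsamples and dropout sets in the case of BRAT-D, generate a $\sigma$-field $\mathcal A$ independent of $\varepsilon$.

The *selection rule* is unrestricted. It may use all labels, the current residuals and all earlier trees. The case $H=0$ is structure–value isolation, with arbitrary dependence between the structures.

## 3 Algorithms

Both algorithms are due to FTH. Subsamples keep each observation independently with probability $\xi\in(0,1]$.

**Dropout (BRAT-D).** Fix $\lambda\in(0,1)$ and $q\in(0,1]$. In round $b=1,\dots,B$, keep each earlier tree independently with probability $q$, giving a set $\mathcal I_b\subseteq\{1,\dots,b-1\}$. Draw a subsample, select a structure, and let $S_b$ be the resulting operator. Set
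$$t_b=S_b\Big(y-\frac\lambda b\sum_{s\in\mathcal I_b}t_s\Big),\qquad \hat f=\frac{1+\lambda q}{B}\sum_{b=1}^Bt_b .$$
Boulevard is the case $q=1$. Appendix E treats $\lambda=1$ with $q<1$.

**Parallel boosting (BRAT-P).** Fix $K\ge2$ and $B\ge K$. Round 1 consists of $K$ ordinary boosting steps $t_{1,1},\dots,t_{1,K}$, with step size at most one. Write
$$F_{b,j}=\frac1b\sum_{s\le b}t_{s,j},\qquad F_b=\sum_{j=1}^KF_{b,j}.$$
In round $b\ge2$, select $K$ structures and **assign them to the $K$ columns in uniformly random order**. Then set
$$t_{b,j}=S_{b,j}z_{b,j},\qquad z_{b,j}=y-F_{b-1}+F_{b-1,j}.$$
The output is $\hat f=F_B$. Each shuffle and subsample is drawn after the relevant structures are selected, independently of $\mathcal A$, $\varepsilon$ and the past.

The shuffle is our addition. It prevents a column from specializing in one partition. When structures are i.i.d., as in FTH, it does not change the law of the algorithm.

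## 4 Statistical Inference with Selected Trees

We treat the selected structures as though they had been fixed in advance.

**Weights.** For BRAT-D, freezing the structures, subsamples and dropout sets makes the output linear in $y$. This defines $r(x)\in\mathbb R^n$ through $\hat f(x)=r(x)^\top y$.

For BRAT-P, let $\mathbf K_b$ be the average of the $K$ operators $\bar S$ selected in round $b$. On the design, $0\preceq\mathbf K_b\preceq I$. Put $g_{K-1}=0$ and
$$g_b=\frac{b-1}{b}g_{b-1}+\frac1b\mathbf K_b\big(Ky-(K-1)g_{b-1}\big),\qquad b\ge K.\tag{2}$$
Freezing the $\mathbf K_b$ defines $r(x)$ through $g_B(x)=r(x)^\top y$.

In both cases $r(x)$ can be computed from the fitted ensemble. It is the finite-$B$ counterpart of the kernel ridge weights of FTH. For example, when $\mathbf K_b\equiv\mathbf K$, the fixed point of (2) is their limit $(I+(K-1)\mathbf K)^{-1}K\mathbf Ky$.

**Confidence intervals for $f$.** With $\sigma^2$ the noise variance and $\hat\sigma$ an estimate of $\sigma$, define
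$$T(x)=\frac{\hat f(x)-f(x)}{\sigma\|r(x)\|},\qquad \mathrm{CI}(x)=\hat f(x)\pm z_{1-\alpha/2}\,\hat\sigma\|r(x)\|.$$
No correction for selection is made.

## 5 Theoretical Guarantees

**Assumption 2 (Lipschitz regression).** The function $f$ is bounded and Lipschitz. The errors are independent, centered and uniformly sub-Gaussian, with variance $\sigma^2>0$.

**Assumption 3 (Leaves and design).** Every leaf on every menu has diameter at most $h$. There are $M\ge m$ and $D>0$ such that, for all $x\in\mathcal X$ and $L\ge1$, the closed ball of radius $Lh$ about $x$ holds at most $ML^D$ design points and has $\mu$-measure at most $ML^D/n$.

Unless stated otherwise, constants $c,C$ depend only on $\lambda$ or $K$, on $D$, and on the constants in Assumption 2. Define
$$\rho=\frac Mm,\qquad \ell=\log(e\rho),\qquad \kappa=\frac{(H+1)M^2}{mn},\qquad \delta=\sqrt M\Big(\frac1m+h+\eta\Big).$$
Here $\eta=\sqrt{\log(eB)}/B$ for BRAT-D and $\eta=\sqrt{n/(mB)}$ for BRAT-P. The three terms of $\delta$ account for non-Gaussian noise, bias, and the finite number of rounds. When $\rho=O(1)$, a tree has $N\asymp n/m$ leaves and $\kappa\asymp(H+1)/N$.

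**Label-free trees.** We start with the case $H=0$.

**Theorem 1 (Pointwise Berry–Esseen bound).** Under Assumptions 1–3 with $H=0$, both algorithms satisfy
$$\sup_{x\in\mathcal X}W_1\big(T(x),Z\big)\le C\ell^{D+1}\delta .$$

**A central limit theorem under selection.** For $H>0$ the weights depend on the noise, and we do not assume that the ensemble converges as $B\to\infty$.

**Theorem 2 (CLT for adaptively chosen trees).** Suppose Assumptions 1–3 hold and $\kappa\le1$. Put
$$\mathcal E_n=\ell^{D+1}\Big(\delta+\sqrt\kappa\,\log^{D/2}(e/\kappa)\Big).$$
For both algorithms, every selection rule, and every jointly measurable family $(\phi_x)$ of 1-Lipschitz functions,
$$\mathbb E\left|\int\big\{\phi_x(T(x))-\mathbb E\phi_x(Z)\big\}\,d\mu(x)\right|\le C\mathcal E_n .\tag{3}$$
In particular,
$$\int W_1\big(T(x),Z\big)\,d\mu(x)\le C\mathcal E_n.\tag{4}$$

The proof has two stages. First, we write $r$ as a combination of products of tree operators, with total coefficient mass decaying geometrically in the length of the product (Appendix A). For BRAT-P, FTH expand in powers of $(K-1)\mathbf K$, which do not decay when $\mathbf K$ is stochastic. We expand in the contractions $I-\mathbf K_b$ instead, as in the uniformization of Markov chains.

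Second, we control the average over test points simultaneously for all selection sequences (Appendix C). There may be $e^{BKH}$ of them, but a product of length $k$ takes at most $e^{kKH}$ values, and convex combinations do not increase Gaussian width. This use of convex hulls is borrowed from the margin theory of boosting (Schapire et al., 1998; Koltchinskii and Panchenko, 2002).

**Theorem 3 (Lower bound).** Let $d\ge2$, let $g$ be a positive integer, let $m$ be even, and let $J$ divide $g^d$. There is an instance of Assumptions 1–3 with $f=0$, Gaussian noise and
$$n=2mg^d,\qquad h=\sqrt d/g,\qquad M\asymp m,\qquad \kappa\asymp1/J,$$
together with a least-squares selection rule, such that for both algorithms and all $B$, $x$ and $z>0$,
$$\mathbb P(|T(x)|>z)\ge\mathbb P(|Z|>z)+c_z\sqrt\kappa,\qquad W_1(T(x),Z)\ge c\sqrt\kappa .$$
Moreover, for any given $x_0$, a menu of two structures suffices to make $W_1(T(x_0),Z)\ge c$. The constants are positive and depend only on $d$, and on $z$ where indicated.

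For fixed $J$, taking $m\to\infty$, $g\gg\sqrt m$ and $B\gg n$ gives $\delta\to0$. So the CLT can fail when $\kappa$ stays bounded away from zero, however small it is. The last claim shows that the integral in (4) cannot be replaced by a supremum.

**Understanding the result.** Theorem 2 gives coverage at most test points. It also gives coverage across test points for the one model actually fitted.

**Corollary 1 (Coverage).** In Theorem 2, suppose $\mathcal E_n\to0$ and $\hat\sigma\to\sigma$ in probability.

1. There are sets $\mathcal N_n$ with $\mu(\mathcal N_n)\to0$ such that, uniformly over $x\notin\mathcal N_n$,
$$\sup_t|\mathbb P(T(x)\le t)-\Phi(t)|\to0,\qquad \mathbb P(f(x)\in\mathrm{CI}(x))\to1-\alpha.$$
2. $\mu\{x:f(x)\in\mathrm{CI}(x)\}\to1-\alpha$ in probability.

**Corollary 2 (Risk).** Under Assumptions 1–3 with $\rho=O(1)$, every selection rule satisfies
$$\mathbb E\int(\hat f-f)^2d\mu=O\Big(\frac{1+\kappa}{m}+h^2+\eta^2\Big).$$

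Consider an i.i.d. design from a density bounded above and below on the cube. Let the leaves be boxes with sides of order $h$, where $nh^d/\log n\to\infty$. Lemma 6 then allows $D=d$ and $m\asymp M\asymp nh^d$, and Corollary 1 applies whenever
$$nh^{d+2}\to0,\qquad H=o(h^{-d}),\qquad B/n\to\infty.\tag{5}$$
By Lemma 3 the intervals have width of order $(nh^d)^{-1/2}$. This can be $n^{-1/(d+2)}$ times an arbitrarily slowly diverging factor.

With $h\asymp n^{-1/(d+2)}$, $H=O(h^{-d})$ and $B\ge n$, Corollary 2 gives the minimax risk $n^{-2/(d+2)}$ (Stone, 1982). Since the risk tends to zero, the hold-out estimate $\hat\sigma$ of FTH is consistent as the hold-out set grows.

**Corollary 3 (The setting of FTH).** Keep Assumptions 3–6 of FTH, in the following form:

- Assumption 2 holds, and the design is i.i.d. from $\mu$, whose density is bounded above and below on the cube.
- Leaves are boxes of diameter $O(n^{-1/(d+1)})$ and volume at least $n^{-(d+1)/(d+2)+\nu}$, for some $\nu>0$.
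- Structures lie in a fixed class $Q_n$ with $\log|Q_n|=O(n^{1/(d+2)})$.

Let $B\ge n^2$. On a set of designs of probability tending to one, the conclusions of Corollary 1 hold for every consistent $\hat\sigma$ and every rule that selects from $Q_n$.

## 6 Examples

Take the random design above, with $ns^d/\log n\to\infty$, $ns^{d+2}\to0$ and $B/n\to\infty$. Let each coordinate have at most $n^2$ label-free candidate thresholds, such as all midpoints between observed values. The trees below have all sides in $[s,2s]$, and hence $N\asymp s^{-d}$ leaves.

**Greedy trees with label-free final splits.** In each round, grow a CART tree on the current residuals, with at most $N_0$ leaves and all sides at least $s$. Then bisect sides longer than $2s$ until none remains. Listing the nodes of the greedy tree in preorder gives $H\le2N_0\log(dn^2+1)$. So (5) holds if $N_0=o(N/\log n)$. In a balanced tree, all but the last $\log_2\log n+\omega(1)$ levels may be greedy.

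**Fully adaptive oblivious trees.** In an oblivious tree every cut crosses the whole cube. There are at most $d/s$ cuts, so $H\le(d/s)\log(dn^2+1)$ and $\kappa=O(s^{d-1}\log n)$. For $d\ge2$, condition (5) holds even if every cut of every tree is optimized on the labels.

## 7 Conclusions and Further Work

Boosting intervals survive arbitrary data-driven selection at most test points, provided each tree uses a vanishing number of bits per leaf.

Some limitations remain. We still assume small leaves, the intervals rely on undersmoothing, and BRAT-P needs the shuffle. The upper and lower bounds differ by $\log^{D/2}(e/\kappa)$. CART trees that are greedy down to the last level exceed the budget. Theorem 3 shows that no result covering all selection rules can reach them, so inference there must use the particular rule.

## References

- Bakshi, S. and Panigrahi, S. (2025). Classification trees with valid inference via the exponential mechanism. arXiv:2511.15068.
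- Bettinger, J., Portier, F. and Saumard, A. (2026). Revisiting local regression: shape regularity, uniform rates, and the limits of random splits. arXiv:2606.28641.
- Cattaneo, M., Klusowski, J. and Underwood, W. (2023). Inference with Mondrian random forests. arXiv:2310.09702.
- Dombry, C. and Duchamps, J.-J. (2026). A functional central limit theorem for kernel gradient flow and infinitesimal gradient boosting. arXiv:2606.25494.
- Fang, H., Tan, K. and Hooker, G. (2025). Statistical inference for gradient boosting regression. *NeurIPS*. arXiv:2509.23127.
- Fang, H., Tan, K., Pipping-Gamón, J. and Hooker, G. (2026). Statistical inference for explainable boosting machines. *AISTATS*. arXiv:2601.18857.
- Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20.
- Friedman, J. (2001). Greedy function approximation: a gradient boosting machine. *Ann. Statist.* 29.
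- Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. *Ann. Probab.* 38.
- Hsu, D., Kakade, S. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* 17.
- Koltchinskii, V. and Panchenko, D. (2002). Empirical margin distributions and bounding the generalization error of combined classifiers. *Ann. Statist.* 30.
- Neufeld, A., Gao, L. and Witten, D. (2022). Tree-values: selective inference for regression trees. *JMLR* 23.
- Nychka, D. (1988). Bayesian confidence intervals for smoothing splines. *JASA* 83.
- Schapire, R., Freund, Y., Bartlett, P. and Lee, W. S. (1998). Boosting the margin. *Ann. Statist.* 26.
- Stone, C. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.
- Sudjianto, A. and Zhang, A. (2026). Gaussian process covariances for the prediction error of boosted trees. arXiv:2612.48777.
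- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wager, S. and Athey, S. (2018). Estimation and inference of heterogeneous treatment effects using random forests. *JASA* 113.
- Wager, S. and Walther, G. (2015). Adaptive concentration of regression trees, with application to random forests. arXiv:1503.06388.
- Wahba, G. (1983). Bayesian "confidence intervals" for the cross-validated smoothing spline. *JRSS B* 45.
- Zhou, Y. and Hooker, G. (2022). Boulevard: regularized stochastic gradient boosted trees and their limiting distribution. *JMLR* 23.

## Appendix A: Finite-Round Representation

In the proofs we take $\sigma=1$, and set $K=1$ for BRAT-D when counting structures. Given $\mathcal A$, let $\omega$ range over the finitely many ways to choose one structure from each menu. Write $r^\omega$ for the corresponding weights. The rule produces a random $\hat\omega$, and $r=r^{\hat\omega}$.

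Call a map $p:\mathcal X\to\mathbb R^n$ *$k$-local* if, for all $x$,
$$p_i(x)=0\ \text{ when }|x_i-x|>kh,\qquad \|p(x)\|\le k/\sqrt m,\qquad\|p(x)\|_\infty\le k/m .$$
By Assumption 3, such a map has $\|p(x)\|_1\le\rho k^{D+1}$.

### A.1 Path expansion

**Lemma 1.** Let $\theta=\lambda$ for BRAT-D and $\theta=1-1/K$ for BRAT-P. Then $r^\omega=\sum_\pi w_\pi p^\omega_\pi$, where $\pi=(b_1>\dots>b_k)$ runs over decreasing sequences of rounds, and:

1. The $w_\pi$ are $\mathcal A$-measurable, do not depend on $\omega$, and satisfy $\sum_{|\pi|=k}|w_\pi|\le2\theta^{k-1}$.
2. If $|\pi|=k$, then $p_\pi^\omega$ is $k$-local and takes at most $e^{kKH}$ values as $\omega$ varies.

*Proof for BRAT-D.* Substituting the definition of $t_b$ into itself gives
$$p_\pi(x)^\top y=S_{b_1}\cdots S_{b_k}y(x),\qquad w_\pi=\frac{1+\lambda q}B\prod_{j<k}\Big(-\frac{\lambda}{b_j}\mathbf 1\{b_{j+1}\in\mathcal I_{b_j}\}\Big).$$
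Summing over $b_k,b_{k-1},\dots,b_1$ in turn proves (i), because $|\mathcal I_b|\le b$. The vector $p_\pi(x)$ is a convex combination of rows of $S_{b_k}$. It is therefore a probability vector with entries at most $1/m$, which gives both norm bounds.

*Proof for BRAT-P.* Rewrite (2) as
$$g_b=\Big(1-\frac Kb\Big)g_{b-1}+\frac Kb\big\{\mathbf K_by+\theta(I-\mathbf K_b)g_{b-1}\big\}.\tag{6}$$
It follows that
$$g_b=\sum_{s=K}^ba_{b,s}\big\{\mathbf K_sy+\theta(I-\mathbf K_s)g_{s-1}\big\},\qquad a_{b,s}=\frac Ks\prod_{j=s+1}^b\Big(1-\frac Kj\Big).$$
The $a_{b,s}$ are nonnegative and sum to one over $K\le s\le b$. Iterating gives, for $b_k\ge K$,
$$p_\pi(x)^\top y=(I-\mathbf K_{b_1})\cdots(I-\mathbf K_{b_{k-1}})\mathbf K_{b_k}y(x),\qquad w_\pi=\theta^{k-1}a_{B,b_1}\prod_{j<k}a_{b_j-1,b_{j+1}} .$$
This proves (i).

For $z\in\mathbb R^n$, put $\psi_k=\mathbf K_{b_k}z$ and $\psi_j=(I-\mathbf K_{b_j})\psi_{j+1}$. Then $\|\psi_j\|\le\|\psi_k\|$ and $\psi_1=\psi_k-\sum_{j<k}\mathbf K_{b_j}\psi_{j+1}$. By (1),
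$$|p_\pi(x)^\top z|\le|\psi_k(x)|+(k-1)m^{-1/2}\|\psi_k\|.$$
For a unit vector $z$, this is at most $k/\sqrt m$. For a coordinate vector $z$, we have $|\psi_k(x)|\le1/m$, and $\|\psi_k\|\le m^{-1/2}$ by symmetry of $\mathbf K_{b_k}$. The bound is then $k/m$.

For both algorithms, each factor enlarges the support by at most $h$. Given $\mathcal A$, the map $p_\pi$ depends on only $kK$ structures. This proves (ii). ∎

We will often use the tail sum
$$\chi_L:=\sum_{k>L}2\theta^{k-1}k^{D+2}\le C\theta^{L/2}.$$

### A.2 Algorithmic error

**Lemma 2.** The sum $c_B=\sum_ir_i^\omega(x)$ does not depend on $x$ or $\omega$, and $c_B\ge1/2$. For every selection rule, the quantity
$$\Delta(x)=\hat f(x)-r(x)^\top y+(c_B-1)f(x)$$
satisfies $\sup_x\mathbb E\Delta(x)^2\le C\eta^2$.

*Proof for BRAT-D.* On the input $y=\mathbf 1$, tree $b$ is the constant $\tau_b=1-\frac\lambda b\sum_{s\in\mathcal I_b}\tau_s$, whatever the structures. By induction, $\tau_b\in[0,1]$.

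Put $U_b=\sum_{s\le b}\tau_s$ and $a=\lambda q$, so that $c_B=(1+a)U_B/B$. From $bU_b\ge(b-1)U_{b-1}+b$ we get $U_B\ge(B+1)/2$. Hence $c_B\ge1/2$.

The variables $V_b=U_b-(b+1)/(1+a)$ satisfy
$$V_b=\Big(1-\frac ab\Big)V_{b-1}-\frac\lambda b\sum_{s<b}\big(\mathbf 1\{s\in\mathcal I_b\}-q\big)\tau_s .$$
Given the earlier dropout sets, the last term is centered and has variance at most $1/b$. Hence $\mathbb EV_B^2\le2+\log B$. Since $c_B-1=((1+a)V_B+1)/B$ and $\hat f=r^\top y$, the claim follows.

*Proof for BRAT-P.* By (6), the input $\mathbf 1$ gives $g_b=1$ for all $b\ge K$, so $c_B=1$. Induction in (6) also gives $\|g_b\|\le K\|y\|$, because $1+\theta K=K$.

Let $\mathcal F_b$ be generated by $\mathcal A$, $\varepsilon$, the rounds before $b$, and the structures selected for round $b$ before shuffling. In a leaf with $n'$ points, each point has expected weight $1/n'$ under subsampling, by symmetry. The shuffle and Jensen's inequality therefore give, for $\mathcal F_b$-measurable $z$,
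$$\mathbb E[S_{b,j}z\mid\mathcal F_b]=\mathbf K_bz,\qquad\mathbb E\big[\|S_{b,j}z\|^2\mid\mathcal F_b\big]\le\|z\|^2.\tag{7}$$
The second bound also holds for each step of round 1, conditionally on its past.

Define
$$\zeta_{b,j}=(S_{b,j}-\mathbf K_b)z_{b,j},\quad \zeta_b=\sum_j\zeta_{b,j},\quad e_b=F_b-g_b,\quad \Gamma_{b,j}=F_{b,j}-F_b/K.$$
For $b\ge K$,
$$be_b=\big((b-1)I-(K-1)\mathbf K_b\big)e_{b-1}+\zeta_b,\tag{8}$$
$$b\Gamma_{b,j}=\big((b-1)I+\mathbf K_b\big)\Gamma_{b-1,j}+\zeta_{b,j}-\zeta_b/K .$$
On the design, the two matrices have norms at most $b-1$ and $b$ respectively. The $\zeta$ terms are centered given $\mathcal F_b$.

Let $\mathcal V_b=\mathbb E[\|y\|^2+\|e_b\|^2+\sum_j\|\Gamma_{b,j}\|^2]$. The first $K-1$ rounds contain $K(K-1)$ trees, so (7) gives $\mathcal V_{K-1}\le Cn$. Since $z_{b,j}=y-\theta(g_{b-1}+e_{b-1})+\Gamma_{b-1,j}$,
$$\mathbb E\|\zeta_{b,j}\|^2\le\mathbb E\|z_{b,j}\|^2\le C\mathcal V_{b-1}.$$
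Consequently $\mathcal V_b\le(1+C/b^2)\mathcal V_{b-1}$, and $\sup_b\mathcal V_b\le Cn$. Now (8) yields
$$b^2\,\mathbb E\|e_b\|^2\le(b-1)^2\,\mathbb E\|e_{b-1}\|^2+Cn,$$
so $\mathbb E\|e_b\|^2\le Cn/b$.

Finally, sum (8) at the point $x$:
$$Be_B(x)=(K-1)F_{K-1}(x)-(K-1)\sum_{b=K}^B\mathbf K_be_{b-1}(x)+\sum_{b=K}^B\zeta_b(x).$$
By (1), each of the three terms has $L^2(\mathbb P)$ norm at most $C\sqrt{nB/m}$. For the second we use $\sum_{b\le B}b^{-1/2}\le2\sqrt B$, and for the third the orthogonality of martingale differences. Since $\Delta=e_B$, the proof is complete. ∎

## Appendix B: The CLT for Label-Free Trees

### B.1 Bounding the weights

Write $\beta^\omega(x)=\sum_ir_i^\omega(x)(f(x_i)-f(x))$.

**Lemma 3.** With $s_0=c(M\ell^D)^{-1/2}$, for all $\omega$ and $x$,
$$\|r^\omega(x)\|_\infty\le\frac Cm,\qquad s_0\le\|r^\omega(x)\|\le\frac C{\sqrt m},\qquad\frac{|\beta^\omega(x)|}{\|r^\omega(x)\|}\le C\ell^{1+D/2}h\sqrt M .$$

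*Proof.* The two upper bounds on the norms follow from Lemma 1.

Choose an integer $1\le L_0\le C\ell$ with $\rho\chi_{L_0}\le1/4$, and let $I=\{i:|x_i-x|\le L_0h\}$. Only paths longer than $L_0$ contribute outside $I$. Dropping $\omega$ and $x$ from the notation,
$$\sum_{i\notin I}|r_i|\le\sum_{i\notin I}|r_i|\frac{|x_i-x|}h\le\rho\chi_{L_0}\le\frac14 .$$
Since $c_B\ge1/2$, Cauchy–Schwarz gives
$$\tfrac14\le\sum_{i\in I}|r_i|\le(ML_0^D)^{1/2}\|r\|,$$
which is the lower bound. The same two displays give
$$|\beta|\le Ch\big(L_0(ML_0^D)^{1/2}\|r\|+\tfrac14\big)\le2ChL_0(ML_0^D)^{1/2}\|r\|.\qquad∎$$

### B.2 Proof for Theorem 1

Put $u^\omega(x)=r^\omega(x)/\|r^\omega(x)\|$. We have
$$\hat f(x)-f(x)=r(x)^\top\varepsilon+\beta^{\hat\omega}(x)+\Delta(x).$$
For any $H$ and any rule, Lemmas 2 and 3 therefore give
$$\sup_x\mathbb E\big|T(x)-u^{\hat\omega}(x)^\top\varepsilon\big|\le C\ell^{1+D/2}\sqrt M(h+\eta).\tag{9}$$

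The $L^1$ Berry–Esseen theorem (Goldstein, 2010) states that independent centered $Y_i$ with total variance one satisfy $W_1(\sum Y_i,Z)\le\sum\mathbb E|Y_i|^3$. Hence, given $\mathcal A$, for each fixed $\omega$ and $x$,
$$W_1\big(u^\omega(x)^\top\varepsilon,Z\big)\le C\|u^\omega(x)\|_\infty\le C\ell^{D/2}\sqrt M/m.\tag{10}$$
When $H=0$ there is only one $\omega$. Averaging (10) over $\mathcal A$ and adding (9) proves the theorem. ∎

## Appendix C: Uniformity over Selection Rules

Throughout this appendix we condition on $\mathcal A$, so expectations are over $\varepsilon$ with $\omega$ fixed.

**Lemma 4.** For a path $\pi$ of length $k$,
$$\Big(\mathbb E\max_\omega\int(p_\pi^\omega(x)^\top\varepsilon)^2d\mu\Big)^{1/2}\le Ck^{D+2}\sqrt{(1+\kappa)/m}.$$

*Proof.* For $k$-local $p$, let $\Sigma=\int pp^\top d\mu$. Then $\operatorname{tr}\Sigma\le k^2/m$. Bounding the operator norm by the largest absolute row sum,
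$$\|\Sigma\|_{\rm op}\le\max_i\int|p_i|\,\|p\|_1\,d\mu\le\frac km\cdot\frac{Mk^D}n\cdot\rho k^{D+1}=\frac{\rho^2k^{2D+2}}n .$$
For positive semidefinite $\Sigma$ and independent centered sub-Gaussian errors, the inequality of Hsu, Kakade and Zhang (2012) gives
$$\mathbb P\big(\varepsilon^\top\Sigma\varepsilon>C(\operatorname{tr}\Sigma+t\|\Sigma\|_{\rm op})\big)\le e^{-t},\qquad t>0.$$
Take a union bound over the at most $e^{kKH}$ values of $p_\pi^\omega$, and integrate. The expected maximum is at most
$$C\big(k^2/m+(1+kKH)\rho^2k^{2D+2}/n\big).$$
Now use $\rho^2(H+1)/n=\kappa/m$. ∎

**Lemma 5.** Let $L\ge1$, and let $Y(x)$ be a jointly measurable family of centered variables. Suppose $Y(x)$ depends only on $\{\varepsilon_i:|x_i-x|\le Lh\}$ and $\|Y(x)\|_{\psi_2}\le s(x)$. Then
$$\Big\|\int Y\,d\mu\Big\|_{\psi_2}^2\le C\,\frac{ML^D}n\int s^2d\mu .$$

*Proof.* We use Finner's (1992) inequality. Let $G_j\ge0$ depend only on the independent variables $(\varepsilon_i)_{i\in I_j}$, and let $a_j>0$ satisfy $\sum_{j:i\in I_j}a_j\le1$ for every $i$. Then $\mathbb E\prod_jG_j^{a_j}\le\prod_j(\mathbb EG_j)^{a_j}$.

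Partition $\mathcal X$ into finitely many sets $E_j$ on which $\{i:|x_i-x|\le Lh\}$ equals a fixed set $I_j$, and discard those of measure zero. Let $Y_j$ and $s_j^2$ be the $\mu$-averages of $Y$ and $s^2$ over $E_j$. By convexity, $\|Y_j\|_{\psi_2}\le s_j$.

Put $A=ML^D/n$ and $a_j=\mu(E_j)/A$. The sets $E_j$ with $i\in I_j$ lie in the ball of radius $Lh$ about $x_i$, so $\sum_{j:i\in I_j}a_j\le1$. For every real $t$,
$$\mathbb Ee^{t\int Yd\mu}=\mathbb E\prod_j\big(e^{tAY_j}\big)^{a_j}\le\exp\Big(Ct^2A^2\sum_ja_js_j^2\Big)=\exp\Big(Ct^2A\int s^2d\mu\Big).\qquad∎$$

For a map $v:\mathcal X\to\mathbb R^n$, define
$$X(v)=\int\big\{\phi_x(v(x)^\top\varepsilon)-\mathbb E\phi_x(v(x)^\top\varepsilon)\big\}\,d\mu(x).$$

**Proposition 1.** If $\kappa\le1$, then
$$\mathbb E\max_\omega|X(u^\omega)|\le C\ell^D\sqrt\kappa\,\log^{D/2}(e/\kappa).$$

*Proof. Step 1: truncation.* Since $s_0\sqrt m=c(\rho\ell^D)^{-1/2}$ and $\ell\le\rho$, we can choose an integer $L\ge1$ with
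$$\chi_L\,m^{-1/2}\le s_0\sqrt\kappa,\qquad L\le C\log(e\rho/\kappa)\le C\ell\log(e/\kappa).$$
Let $\tilde r^\omega=\sum_{|\pi|\le L}w_\pi p_\pi^\omega$ and $v^\omega(x)=\tilde r^\omega(x)/\|r^\omega(x)\|$. Lemma 1 gives $\|r^\omega(x)-\tilde r^\omega(x)\|\le s_0$, so $\|v^\omega(x)\|\le2$.

By Lemmas 1, 3 and 4,
$$\mathbb E\max_\omega\int|(u^\omega-v^\omega)^\top\varepsilon|\,d\mu\le Cs_0^{-1}\chi_Lm^{-1/2}\le C\sqrt\kappa .$$
The same bound controls the change in the centering terms. Thus
$$\mathbb E\max_\omega|X(u^\omega)-X(v^\omega)|\le C\sqrt\kappa.$$

*Step 2: increments.* At each $x$,
$$v^\omega-v^{\omega'}=\frac{\tilde r^\omega-\tilde r^{\omega'}}{\|r^\omega\|}+v^{\omega'}\,\frac{\|r^{\omega'}\|-\|r^\omega\|}{\|r^\omega\|}.$$
Therefore
$$\|v^\omega-v^{\omega'}\|\le2s_0^{-1}\big(\|\tilde r^\omega-\tilde r^{\omega'}\|+\|r^\omega-r^{\omega'}\|\big).$$

Regard $\Psi^\omega=(\tilde r^\omega,r^\omega)$ as a point of the Hilbert space $\mathcal H=L^2(\mu;\mathbb R^{2n})$. The integrand of $X(v^\omega)-X(v^{\omega'})$ at $x$ depends only on errors within distance $Lh$ of $x$. Because $\phi_x$ is 1-Lipschitz, its $\psi_2$ norm is at most $C\|v^\omega(x)-v^{\omega'}(x)\|$. With $A=ML^D/n$, Lemma 5 gives
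$$\|X(v^\omega)-X(v^{\omega'})\|_{\psi_2}\le C\sqrt A\,s_0^{-1}\|\Psi^\omega-\Psi^{\omega'}\|_{\mathcal H}.$$
Likewise, $\|X(v^\omega)\|_{\psi_2}\le C\sqrt A$ for each $\omega$.

*Step 3: comparison.* We use Talagrand's comparison inequality (Vershynin, 2018, Section 8.6). If a centered process on a finite subset of a Hilbert space satisfies $\|X_s-X_t\|_{\psi_2}\le R\|s-t\|$, then $\mathbb E\max_tX_t\le CR\,\mathbb E\max_tG(t)$. Here $G$ is the isonormal Gaussian process.

Fix any $\omega_0$. Applying the inequality to $\pm(X(v^\omega)-X(v^{\omega_0}))$ gives
$$\mathbb E\max_\omega|X(v^\omega)|\le C\sqrt A\Big(1+s_0^{-1}\,\mathbb E\max_\omega G(\Psi^\omega)\Big).\tag{11}$$

*Step 4: Gaussian width.* We have $\Psi^\omega=\sum_\pi w_\pi\Psi^\omega_\pi$, where $\Psi_\pi^\omega=(\mathbf 1\{|\pi|\le L\}p_\pi^\omega,\;p_\pi^\omega)$. For $|\pi|=k$, the vector $\Psi^\omega_\pi$ has norm at most $k\sqrt{2/m}$ and takes at most $e^{kKH}$ values. Linearity of $G$ and the Gaussian maximal inequality give
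$$\mathbb E\max_\omega G(\Psi^\omega)\le\sum_\pi\mathbb E\max_\omega w_\pi G(\Psi_\pi^\omega)\le\sum_{k\ge1}2\theta^{k-1}k\sqrt{\frac2m}\sqrt{2kKH}\le C\sqrt{\frac Hm}.$$
This bound does not involve $B$. Substituting it in (11),
$$\mathbb E\max_\omega|X(v^\omega)|\le C\sqrt{\frac{ML^D}n}\Big(1+\sqrt{\rho\ell^DH}\Big)\le C(L\ell)^{D/2}\sqrt\kappa .$$
Step 1 and the bound on $L$ complete the proof. ∎

## Appendix D: Proof for Theorem 2

By (10), whatever the value of $\hat\omega$,
$$\left|\int\{\phi_x(T(x))-\mathbb E\phi_x(Z)\}d\mu\right|\le\int\big|T(x)-u^{\hat\omega}(x)^\top\varepsilon\big|d\mu+\max_\omega|X(u^\omega)|+C\ell^{D/2}\frac{\sqrt M}m .$$
Take expectations, and apply (9) and Proposition 1. This proves (3).

For (4), choose
$$\phi_x(t)=\int_0^t\operatorname{sign}\big(\Phi(s)-\mathbb P(T(x)\le s)\big)\,ds .$$
This family is jointly measurable and 1-Lipschitz. It satisfies
$$\mathbb E\phi_x(T(x))-\mathbb E\phi_x(Z)=\int|\Phi(s)-\mathbb P(T(x)\le s)|\,ds=W_1(T(x),Z).$$
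Fubini's theorem and (3) give (4). ∎

## Appendix E: Coverage and Risk

**Proof for Corollary 1.** Let $\mathcal N_n=\{x:W_1(T(x),Z)>\mathcal E_n^{1/2}\}$. By (4) and Markov's inequality, $\mu(\mathcal N_n)\le C\mathcal E_n^{1/2}$. The Kolmogorov distance to $Z$ is at most $2\sqrt{W_1}$. Together with $\hat\sigma\to\sigma$, this proves (i).

For (ii), apply (3) to Lipschitz functions approximating $\mathbf 1\{|t|\le z\}$ from above and below. This shows that $\mu\{x:|T(x)|\le z\}\to\mathbb P(|Z|\le z)$ in probability for each $z>0$. By monotonicity and continuity of the limit, we may replace $z$ by $z_{1-\alpha/2}\hat\sigma/\sigma$. ∎

**Proof for Corollary 2.** Lemmas 1 and 4 and Minkowski's inequality give
$$\mathbb E\max_\omega\int(r^\omega(x)^\top\varepsilon)^2d\mu\le C(1+\kappa)/m.$$
When $\rho=O(1)$, Lemma 3 gives $|\beta^\omega|=O(h)$. Lemma 2 bounds $\Delta$. The decomposition in Appendix B.2 finishes the proof. ∎

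**Proof for Corollary 3.** Use $Q_n$ as every menu. By Lemma 6 we may take
$$h\asymp n^{-1/(d+1)},\qquad M\asymp n^{1/(d+1)},\qquad m\asymp n^{1/(d+2)+\nu}.$$
Then $\kappa=O(n^{2/(d+1)-1-\nu})=O(n^{-\nu})$. Each of $\sqrt M/m$, $h\sqrt M$ and $\eta\sqrt M$ is also bounded by a negative power of $n$, while $\ell=O(\log n)$. Hence $\mathcal E_n\to0$. ∎

**Remark (BRAT-D with $\lambda=1$ and fixed $q<1$).** Corollary 1 still holds. The dropout indicators along a path are independent, so $\mathbb E\sum_{|\pi|=k}|w_\pi|\le2q^{k-1}$. For $\theta\in(q,1)$, the $\mathcal A$-measurable variable
$$\Lambda=\sup_k\theta^{1-k}\sum_{|\pi|=k}|w_\pi|$$
therefore has bounded mean. Lemma 2 did not use $\lambda<1$. On $\{\Lambda\le t\}$, the remaining arguments hold with $t$ in place of the factor 2 in Lemma 1(i). Let $n\to\infty$ and then $t\to\infty$.

## Appendix F: Proof for Theorem 3

**The instance.** Let $\mu$ be Lebesgue measure, and divide $[0,1]^d$ into $g^d$ equal cubes. Cut each cube into four quarters at the midpoints of its first two coordinates. Place $m/2$ design points inside each quarter. Take $f=0$, standard Gaussian noise and $\xi=1$.

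Group the cubes into blocks of $J$. A structure chooses a direction $j\in\{1,2\}$ for each block, and halves every cube of that block in direction $j$. Thus $H=(g^d/J)\log2$, and each leaf holds $m$ points.

A ball of radius $Lh$ meets at most $(4\sqrt dL)^d$ cubes. So Assumption 3 holds with $D=d$ and $M=2(4\sqrt d)^dm$, and $\kappa\asymp1/J$.

The rule finds the structure whose tree has the smallest training error on $y$, and uses it for every tree. Let $S$ be its operator. Since $S^2=S$, BRAT-D returns $c_BSy$. BRAT-P with unit steps in round 1 has $\hat f=g_B=Sy$. In both cases,
$$T(x)=\sqrt m\,S\varepsilon(x).$$

**The law of $T(x)$.** In cube $c$, let $\gamma_{c,0}$ be the normalized sum of the errors. Let $\gamma_{c,j}$ be the normalized contrast between its two halves in direction $j$. These variables are all independent standard normals. In each block, the rule picks the direction $\hat\jmath$ that maximizes $R_j^2=\sum_c\gamma_{c,j}^2$. For $x$ in cube $c$,
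$$T(x)=(\gamma_{c,0}\pm\gamma_{c,\hat\jmath})/\sqrt2.$$

Let $U$ be one coordinate of a uniform unit vector in $\mathbb R^J$, with $U,Z,R_1,R_2$ independent. By rotation invariance, $T(x)$ has the law of $(Z+\max(R_1,R_2)U)/\sqrt2$, whereas $(Z+R_1U)/\sqrt2$ is standard normal.

Put $\psi(t)=\mathbb P(|Z+t|>\sqrt2z)$. This function is even, and for $t,z>0$,
$$\psi'(t)=\Phi'(\sqrt2z-t)-\Phi'(\sqrt2z+t)>0 .$$
Hence
$$\mathbb P(|T(x)|>z)-\mathbb P(|Z|>z)=\mathbb E\big[\psi(\max(R_1,R_2)|U|)-\psi(R_1|U|)\big],$$
and the integrand is nonnegative.

Consider the event
$$\sqrt J/2\le R_1\le\sqrt J,\qquad R_2\ge\sqrt J+1,\qquad1/2\le\sqrt J|U|\le2 .$$
The three conditions are independent. Each has positive probability for every $J$, with a positive limit as $J\to\infty$. The event therefore has probability at least a universal constant.

On this event, $R_1|U|\in[1/4,2]$ and the two arguments of $\psi$ differ by at least $1/(2\sqrt J)$. So the integrand is at least $\min_{[1/4,5/2]}\psi'/(2\sqrt J)$. This proves the first inequality, with $c_z$ bounded below for $z\in[1,2]$. Integrating over $z>0$ gives
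$$W_1(T(x),Z)\ge\mathbb E|T(x)|-\mathbb E|Z|\ge c/\sqrt J.$$

For the last claim, fix the direction in every cube except the one containing $x_0$. The menu then has two structures, and $T(x_0)$ has the law above with $J=1$. ∎

## Appendix G: Random Designs

**Lemma 6.** Let $x_1,\dots,x_n$ be i.i.d. from $\mu$, whose density lies in $[c_1,c_2]\subset(0,\infty)$ on $[0,1]^d$. Suppose $n\ge3$, $h\le1$, $nh^d\ge\log n$ and $nv\ge C\log n$. With probability at least $1-2/n$:

1. The ball conditions of Assumption 3 hold with $D=d$ and $M=Cnh^d$.
2. Every axis-parallel box in the cube of volume at least $v$ holds at least $cnv$ design points.

The constants depend only on $d,c_1,c_2$.

*Proof.* Tile $\mathbb R^d$ by cubes of side $h$. At most $3^dn$ tiles meet the unit cube, and each has $\mu$-measure at most $c_2h^d$. By Chernoff's bound and a union bound, with probability at least $1-1/n$ none holds more than $Cnh^d$ points. A ball of radius $Lh$ meets at most $(4L)^d$ tiles. This proves (i).

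A box of volume at least $v$ has all sides at least $v\ge4/n$. It therefore contains an open box with corners in $n^{-1}\mathbb Z^d$ and volume at least $2^{-d}v$. There are at most $(n+1)^{2d}$ such grid boxes. Each holds fewer than $c_12^{-d-1}nv$ points with probability at most $\exp(-c_12^{-d-3}nv)$. A union bound proves (ii). ∎
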